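# ON THE SIMULTANEOUS ADMISSIBILITY OF STEIN-TYPE ESTIMATORS UNDER THE BALANCED LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a normal mean in dimension $p\ge3$, when the unknown variance is estimated by $S^2$ with $n$ degrees of freedom. We ask which shrinkage estimators can be improved for all weights of the balanced loss function at once, that is, in both goodness of fit and precision. The positive-part James-Stein estimator always can. For Stein's estimators $\left(1-aS^2/(\|X\|^2+bS^2)\right)X$, with $a,b>0$, no such improvement exists when
$$b\ge 1+a-\frac{(\sqrt n-\sqrt{ap})_+^2}{p+n}.$$
This condition is necessary and sufficient if $a\ge (n+2)/(p-2)$. If $a$ is a fixed multiple of the James-Stein constant, it is sharp up to a relative error $O(p^{-1/2})$, uniformly in $n$. As a consequence, some elementary minimax estimators are inadmissible for each weight, although no single estimator improves on them for all weights.

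*Key words and phrases.* Admissibility, balanced loss function, James-Stein estimator, risk ratio, shrinkage estimator, vector risk.

*Mathematics Subject Classification.* Primary: 62C15. Secondary: 62C20, 62J07.

## 1. Introduction

Stein [18] proved the inadmissibility of the maximum likelihood estimator (MLE) $X$ of a normal mean in dimension $p\ge3$ by means of the estimators $(1-a/(b+\|X\|^2))X$. James and Stein [10] took $b=0$, and Baranchik [1] improved their estimator by its positive part. The positive part is again inadmissible, and Shao and Strawderman [16] gave explicit improvements for known variance. When the variance is estimated by $S^2\sim\sigma^2\chi^2_n$, Stein's estimators become
$$\delta_{a,b}=\left(1-\frac{aS^2}{\|X\|^2+bS^2}\right)X,\qquad a>0,\ b>0.\tag{1.1}$$
Maruyama and Strawderman [13, 14] proved the admissibility of a class of generalized Bayes estimators which contains some estimators $\delta_{a,1+a}$, including the one with $a=(p-2)/(n+2)$. All these results concern the quadratic loss.

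Zellner [19] introduced the balanced loss function, which gives a weight $\omega$ to goodness of fit and a weight $1-\omega$ to precision. Dey et al. [5] and Jafari Jozani et al. [9] reduced the problem with a fixed weight to the quadratic one. Marchand and Strawderman [12] obtained estimators dominating the MLE under concave versions of this loss. Decision problems with several risks were studied in general by Cohen and Sackrowitz [4] and by Kempthorne [11].

Hamdaoui, Benkhaled and Terbeche [8] studied the James-Stein estimator under the balanced loss. Their proof that the positive part dominates it treats the two terms of the loss separately, and shows that each term decreases. The improvement therefore holds whatever the weight. Since the weight is seldom known precisely, it is natural to ask how far improvements of this kind can be pursued. We call an estimator *simultaneously admissible* if it has none. The reduction in [5, 9] does not settle the question, because the improved estimator that it gives depends on $\omega$.

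In this work, we show that the positive-part James-Stein estimator is never simultaneously admissible. This strengthens its ordinary inadmissibility. We then locate the boundary of simultaneous admissibility in the family (1.1). It is described by
$$\beta(a)=1+a-\frac{(\sqrt n-\sqrt{ap})_+^2}{p+n}=\begin{cases}\dfrac{(\sqrt p+\sqrt{an})^2}{p+n},& ap<n,\\[2mm] 1+a,& ap\ge n.\end{cases}\tag{1.2}$$
The condition $b\ge\beta(a)$ is always sufficient. It is also necessary when $a\ge(n+2)/(p-2)$. When $a$ is a fixed multiple of $(p-2)/(n+2)$, it is necessary up to a factor $1-O(p^{-1/2})$, uniformly in $n$. The results of [13, 14] imply simultaneous admissibility for certain pairs with $b\ge1+a$. No result for a single weight can reach the region $\beta(a)\le b<1+a$, since there $\delta_{a,b}$ is inadmissible for every weight.

Section 2 gives the definitions and the risk formulas. Section 3 contains the results for fixed $p$ and $n$. In Section 4 we let $p$ tend to infinity, prove the sharpness of (1.2), and compute the limit of the risk ratio on the boundary. Section 5 gives numerical values, and the Appendix contains two technical lemmas.

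## 2. Preliminaries

Throughout, $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$ are independent, $p\ge3$ and $n\ge1$. We put
$$q=\frac p2,\qquad \nu=\frac n2,\qquad m=q+\nu,\qquad \lambda=\frac{\|\theta\|^2}{2\sigma^2}.$$
For $0\le\omega<1$, the balanced loss is $L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2$. Its risk is $R_\omega=\sigma^2[\omega F+(1-\omega)Q]$, where
$$F(\delta)=\sigma^{-2}E\|\delta-X\|^2,\qquad Q(\delta)=\sigma^{-2}E\|\delta-\theta\|^2 .$$

**Definition 2.1.** An estimator $\delta'$ is a *simultaneous improvement* on $\delta$ if $R_\omega(\delta',\theta)\le R_\omega(\delta,\theta)$ for all $\omega\in[0,1)$ and all $(\theta,\sigma)$, with at least one strict inequality. If no such $\delta'$ exists, $\delta$ is *simultaneously admissible*.

For estimators with finite risks, the inequalities mean that $F(\delta')\le F(\delta)$ and $Q(\delta')\le Q(\delta)$ everywhere. If $\delta'$ is a simultaneous improvement, then by strict convexity $(\delta+\delta')/2$ lowers both $F$ and $Q$ strictly at every $(\theta,\sigma)$.

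We recall the identity of [5, 9]: for any function $g$ of $(X,S^2)$,
$$R_\omega(X+(1-\omega)g,\theta)=\omega(1-\omega)p\sigma^2+(1-\omega)^2E\|X+g-\theta\|^2.\tag{2.1}$$
Baranchik [2] showed that $(1-\phi(W)/W)X$, with $W=\|X\|^2/S^2$, satisfies $Q\le p$ if $\phi$ is non-decreasing and $0\le\phi\le2(p-2)/(n+2)$. The MLE is minimax under $L_\omega/\sigma^2$ (see [12]). Hence $\delta_{a,b}$ is minimax for this loss whenever $a\le2\alpha$, where
$$\alpha=\frac{(1-\omega)(p-2)}{n+2}$$
is the James-Stein constant of [8].

With ${}_1F_1$ denoting Kummer's function, define
$$A_\lambda(r)=e^{-\lambda}{}_1F_1(m+1;q;\lambda r),\qquad B_\lambda(r)=\frac{\lambda}{q}e^{-\lambda}{}_1F_1(m+1;q+1;\lambda r),$$
$$C_\lambda(r)=e^{-\lambda}{}_1F_1(m;q;\lambda r).$$
Comparison of the power series gives, for $0<r<1$,
$$C_\lambda'=mB_\lambda,\qquad A_\lambda=C_\lambda+rB_\lambda,\qquad A_\lambda(r)\ge e^{-(1-r)\lambda}.\tag{2.2}$$
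For a measure $\pi$ on $[0,\infty)$ we write $A[\pi]=\int A_\lambda\,\pi(d\lambda)$, and similarly $B[\pi]$ and $C[\pi]$. The letter $K$ denotes constants that may change from line to line. We use two consequences of [15, (13.7.2)]: for $u,w>0$,
$${}_1F_1(u;w;z)\sim\frac{\Gamma(w)}{\Gamma(u)}e^zz^{u-w}\qquad(z\to+\infty),\tag{2.3}$$
and
$$|{}_1F_1(m;q;z)|\le K(1+|z|)^{\nu}\max(1,e^{\operatorname{Re}z})\qquad(z\in\mathbb C).\tag{2.4}$$

Let $Y=\|X\|^2/(\|X\|^2+S^2)$ and $\delta_\varphi=(1-\varphi(Y))X$. Let $\rho$ be $p$ times the $\mathrm{Beta}(q+1,\nu)$ distribution.

**Lemma 2.1.** *For bounded measurable $\varphi$, the two risks of $\delta_\varphi$ are*
$$F(\varphi,\lambda)=\int\varphi^2A_\lambda\,d\rho,\qquad Q(\varphi,\lambda)=2\lambda+\int\left[(1-\varphi)^2A_\lambda-2(1-\varphi)B_\lambda\right]d\rho .$$

*Proof.* Let $w_k=e^{-\lambda}\lambda^k/k!$, and let $\mu_k$ be the $\mathrm{Beta}(q+k+1,\nu)$ distribution. The Poisson representation of the non-central chi-square distribution (see Bock [3]) gives, for bounded $f$,
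$$E[\|X\|^2f(Y)]=\sigma^2\sum_kw_k(p+2k)\int f\,d\mu_k,\qquad E[\langle\theta,X\rangle f(Y)]=2\lambda\sigma^2\sum_kw_k\int f\,d\mu_k .$$
Since $d\mu_k/d\mu_0=r^k(m+1)_k/(q+1)_k$, these quantities equal $\sigma^2\int fA_\lambda d\rho$ and $\sigma^2\int fB_\lambda d\rho$. The result follows by expanding the squares. □

## 3. Simultaneous Admissibility

### 3.1. Positive-part James-Stein estimator

We begin with a necessary condition involving two priors, one for each term of the loss. Its first step is the classical separation argument of Stein [17] and Farrell [7]. The use of one prior for each risk appears in [4, 11].

**Proposition 3.1.** *Let $\varphi$ be positive, bounded and continuous on $(0,1)$. If $\delta_\varphi$ is simultaneously admissible, there exist locally finite measures $\pi_0$ and $\pi_1\ne0$ on $[0,\infty)$ such that*
$$\varphi\,(A[\pi_0]+A[\pi_1])=A[\pi_1]-B[\pi_1]\quad\text{on }(0,1),\tag{3.1}$$
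*all the integrals being finite. If $\delta_\varphi$ is admissible under the quadratic loss, one can take $\pi_0=0$.*

*Proof.* The set $\mathcal C=\{\psi:|\psi-\varphi|\le1\}$ is convex and weakly compact in $L^2(\rho)$. For an integer $j\geq1$, consider on $\mathcal C$ the convex, weakly lower semicontinuous functionals
$$Q(\psi,0)-Q(\varphi,0)+\frac1j,\qquad Q(\psi,\lambda)-Q(\varphi,\lambda),\qquad F(\psi,\lambda)-F(\varphi,\lambda)\qquad(\lambda\ge0).$$
By hypothesis, no $\psi$ makes them all non-positive. By compactness, the maximum of some finite subfamily is bounded below on $\mathcal C$ by a positive constant. By the minimax theorem, the same holds for a convex combination of this subfamily. Taking $\psi=\varphi$ shows that the first functional has positive weight.

Dividing by this weight, we obtain finitely supported measures $\pi_0^j,\pi_1^j$, with $\pi_1^j(\{0\})\ge1$, for which $\varphi$ minimizes $\int F\,d\pi_0^j+\int Q\,d\pi_1^j$ over $\mathcal C$ to within $1/j$. Put
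$$D_j=A[\pi_0^j]+A[\pi_1^j]\ge1,\qquad \varphi_j=\frac{A[\pi_1^j]-B[\pi_1^j]}{D_j}.$$
By Lemma 2.1, the integrated risk of $\psi$ is $\int(\psi-\varphi_j)^2D_j\,d\rho$ plus a constant. Taking for $\psi(r)$ the point of $[\varphi(r)-1,\varphi(r)+1]$ nearest to $\varphi_j(r)$, we get
$$\int\min\{(\varphi-\varphi_j)^2,1\}\,d\rho\le \frac1j .$$
Thus, along a subsequence, $\varphi_j\to\varphi$ on a set $G$ of full measure. Fix $r_0\in G$ and multiply both measures by a common constant so that $A[\pi_1^j](r_0)=1$. This leaves $\varphi_j$ unchanged, and (2.2) gives $\pi_1^j([0,\Lambda])\le e^{\Lambda}$ for every $\Lambda$.

Let $r\in G$. For large $j$ we have $\varphi_j(r)\ge\varphi(r)/2>0$, so that
$$B[\pi_1^j](r)\le A[\pi_1^j](r),\qquad A[\pi_0^j](r)\le \frac{2A[\pi_1^j](r)}{\varphi(r)}.$$
By (2.3), $B_\lambda(r)/A_\lambda(r)\to1/r>1$ as $\lambda\to\infty$. Choose $c>0$ and $\Lambda_r$ such that $B_\lambda(r)\ge(1+c)A_\lambda(r)$ for $\lambda>\Lambda_r$. The first inequality above then gives
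$$A[\pi_1^j](r)\le\left(1+\frac1c\right)\int_{[0,\Lambda_r]}A_\lambda(r)\,\pi_1^j(d\lambda).\tag{3.2}$$
Hence $A[\pi_1^j](r)$ and $A[\pi_0^j](r)$ are bounded in $j$. By monotonicity in $r$, this is true for every $r<1$.

Along a further subsequence, the measures converge vaguely to $\pi_0$ and $\pi_1$. The inequality (3.2) at $r_0$ shows that $\pi_1\neq0$. For $r<r'<1$, (2.3) shows that $A_\lambda(r)$ and $B_\lambda(r)$ are $o(A_\lambda(r'))$ as $\lambda\to\infty$. The integrals therefore converge, and (3.1) holds on $G$. Both sides are continuous, so it holds on $(0,1)$. For the last assertion, omit the functionals involving $F$. □

**Theorem 3.1.** *For every $a>0$, there is an estimator which has strictly smaller $F$ and strictly smaller $Q$ than $(1-aS^2/\|X\|^2)^+X$ at every $(\theta,\sigma)$.*

*Proof.* The integrals in (3.1) are power series converging in the unit disc, so (3.1) implies that $\varphi$ is real analytic on $(0,1)$. Here $\varphi(r)=\min\{1,a(1-r)/r\}$, which is not differentiable at $r=a/(1+a)$. A simultaneous improvement therefore exists, and we conclude by the remark following Definition 2.1. □

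### 3.2. A sufficient condition for Stein's estimators

We show that $\delta_{a,b}$ is a proper Bayes estimator when fit and precision are averaged with different priors. For $0<t<1$, let
$$J(t)=m\int_0^1v^{m-1}\left(\frac{1-t}{1-vt}\right)^qdv .$$

**Proposition 3.2.** *Suppose that $b\ge1+a$, or that $J(t)>1+a-bt$ for some $t\in(0,1)$. Then $\delta_{a,b}$ is simultaneously admissible.*

*Proof.* Take $t=1$ in the first case. Write $\eta=\sigma^{-2}$. For $0<t\le1$, let $G_{t,\eta}$ be $t^{-q}$ times the distribution $N_p\left(0,\frac{1-t}{t\eta}I_p\right)$, which is a point mass when $t=1$. Then
$$\int e^{-\eta\|x-\theta\|^2/2}\,G_{t,\eta}(d\theta)=e^{-\eta t\|x\|^2/2},$$
and the corresponding posterior mean is $(1-t)x$. For $0<\zeta<m$, put $\ell(\eta)=\min(\eta^{m+\zeta},\eta^{m-\zeta})$ and define
$$\Pi_1=\ell(\eta)\,G_{t,\eta}(d\theta)\,\frac{d\eta}{\eta^{m+1}},$$
$$a\Pi_0=\left[\int_0^1\eta\,\ell'(v\eta)\,G_{vt,\eta}(d\theta)\,dv\right]\frac{d\eta}{\eta^{m+1}}-(1+a-bt)\,\Pi_1 .\tag{3.3}$$
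The measure $\Pi_1$ is finite. Since $\xi\ell'(\xi)\le(m+\zeta)\ell(\xi)$, the first term of (3.3) has mass at most $(m+\zeta)\int_0^1v^{\nu-1}dv$ times that of $\Pi_1$. Thus $\Pi_0$ is finite too.

We check that $\Pi_0\ge0$. This is clear if $t=1$ and $b\ge1+a$. If $t<1$, comparison of the densities gives
$$G_{vt,\eta}\ge\left(\frac{1-t}{1-vt}\right)^qG_{t,\eta}.$$
Moreover, $\eta\ell'(v\eta)\ge(m-\zeta)v^{m+\zeta-1}\ell(\eta)$. So the first term of (3.3) is at least $J_\zeta\Pi_1$, where $J_\zeta\to J(t)$ as $\zeta\to0$. Hence $\Pi_0\ge0$ for small $\zeta$.

Let $(x,u)$ be the value of $(X,S^2)$, and set
$$M_i=\int\eta^{m+1}e^{-\eta(u+\|x-\theta\|^2)/2}\,d\Pi_i,\qquad z=u+t\|x\|^2 .$$
An integration by parts gives
$$M_1=\int_0^\infty\ell(\eta)e^{-\eta z/2}d\eta=\frac2z\int_0^\infty\ell'(\xi)e^{-\xi z/2}d\xi .$$
With $\xi=v\eta$, the contribution of the first term of (3.3) to $aM_0$ is
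$$\int_0^\infty\ell'(\xi)e^{-\xi t\|x\|^2/2}\int_\xi^\infty e^{-\eta u/2}d\eta\,d\xi=\frac zuM_1 .$$
Therefore $a(M_0+M_1)=t(b+\|x\|^2/u)M_1$. Minimizing $\int F\,d\Pi_0+\int Q\,d\Pi_1$ pointwise in $(x,u)$, we find the unique minimizer
$$\frac{M_0x+M_1(1-t)x}{M_0+M_1}=\left(1-\frac{au}{\|x\|^2+bu}\right)x=\delta_{a,b}.$$
The minimum is finite, because $F(\delta_{a,b})\le a^2n/(4b)$ and $Q\le2p+2F$. A simultaneous improvement would be another minimizer. It would then equal $\delta_{a,b}$ almost everywhere, which is impossible. □

**Theorem 3.2.**

i) *If $b\ge\beta(a)$, then $\delta_{a,b}$ is simultaneously admissible.*

ii) *If $a<(n+2)/(p-2)$, there is $b_0<1+a$ such that $\delta_{a,b}$ is simultaneously admissible for every $b>b_0$.*

*Proof.* i) The case $ap\ge n$ is contained in Proposition 3.2. Let $ap<n$ and $\tau=t/(1-t)$. For $0<v<1$,
$$\frac{1-vt}{1-t}=1+(1-v)\tau<v^{-\tau}.$$
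Thus $J(t)>m/(m+q\tau)$, that is, $1-J(t)<pt/(p+n-nt)$. Proposition 3.2 applies as soon as
$$b\ge\frac at+\frac p{p+n-nt}.$$
The right side equals $\beta(a)$ at $t=(p+n)\sqrt a/(\sqrt{pn}+n\sqrt a)$, and this value is less than $1$ because $ap<n$.

ii) By monotone convergence, as $t\to1$,
$$\tau J(t)=m\int_0^\tau\left(1-\frac y\tau\right)^{m-1}\frac{dy}{(1+y)^q}\longrightarrow\frac m{q-1}>1+a .$$
Hence $J(t)>(1+a)(1-t)$ for some $t<1$. Take $b_0=(1+a-J(t))/t$. □

*Remark 3.1.* For $\sigma=1$ known, the construction is shorter. Take
$$\Pi_1=N_p\left(0,\frac{1-t}tI_p\right),\qquad a\,\frac{d\Pi_0}{d\Pi_1}=\frac{t\|\theta\|^2}{(1-t)^2}+bt-a-\frac{pt}{1-t}.$$
Under $\Pi_1$, the posterior mean of the last expression is $t(b+\|x\|^2)-a$. So the minimizer is Stein's original estimator $(1-a/(b+\|X\|^2))X$. The choice $t=\sqrt a/(\sqrt a+\sqrt p)$ makes $\Pi_0\geq0$ whenever $b\ge(\sqrt a+\sqrt p)^2$, and the estimator is then simultaneously admissible.

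### 3.3. Necessary conditions for Stein's estimators

Put $\varepsilon=1+a-b$. For measurable $h\ge0$ on $[0,\infty)$, define
$$Th(\lambda)=\lambda\int_0^1v^{q-1}e^{-(1-v)\lambda}h(v\lambda)\,dv,$$
$$Uh(\lambda)=m\int_0^1v^{\nu-1}E\,h\!\left(\frac{\|\mu+\sqrt{1-v}\,Z\|^2}{2v}\right)dv,$$
where $\|\mu\|^2=2\lambda$ and $Z\sim N_p(0,I_p)$. These operators turn (3.1) into an inequality between measures.

**Proposition 3.3.** *Suppose that $\varepsilon>0$ and that $\delta_{a,b}$ is simultaneously admissible. Let $\pi_0$ and $\pi=\pi_1$ be given by Proposition 3.1. Then*
$$aA[\pi_0]+\varepsilon A[\pi]+bB[\pi]=\frac{C[\pi]}{1-r},\tag{3.4}$$
*and, for every measurable $h\ge0$,*
$$\varepsilon\int h\,d\pi+b\int Th\,d\pi\le\int Uh\,d\pi.\tag{3.5}$$

*Proof.* Here $\varphi(r)=a(1-r)/(r+b(1-r))$. Substituting in (3.1) and using $A_\lambda-rB_\lambda=C_\lambda$, we obtain (3.4).

Consider the two positive measures
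$$h\mapsto a\int h\,d\pi_0+\varepsilon\int h\,d\pi+b\int Th\,d\pi\qquad\text{and}\qquad h\mapsto\int Uh\,d\pi.$$
By (3.4) and Lemma 6.1 i), they give the same finite integral to $\lambda\mapsto A_\lambda(r)$ for every $r\in(0,1)$. After multiplication by $e^{-\lambda}$, they have the same moments, as is seen by comparing powers of $r$. By (2.2), they also have a finite exponential moment. Hence they are equal, and (3.5) follows on dropping the term in $\pi_0$. □

We test (3.5) against the functions $h_s(\lambda)=\lambda^{-s}/\Gamma(q-s)$, $0<s<q$. By Lemma 6.1 ii), for $0<s<q-1$ and $\lambda>0$,
$$T(h_s+h_{s+1})=h_s,\qquad U\big((\nu+s)h_s+sh_{s+1}\big)=mh_s.\tag{3.6}$$
Write $I_s=\int h_s\,d\pi$ and $s_0=m/(1+a)-\nu$. Lemma 6.2 shows that $\pi(\{0\})=0$ and that, if $s_0<q-1$,
$$0<I_s<\infty\qquad\text{for }\max(s_0,0)<s<q.\tag{3.7}$$

**Theorem 3.3.** *Let $a\ge(n+2)/(p-2)$. Then $\delta_{a,b}$ is simultaneously admissible if and only if $b\ge1+a$.*

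*Proof.* Sufficiency is part of Proposition 3.2. Suppose that $\delta_{a,b}$ is simultaneously admissible and that $\varepsilon>0$. The hypothesis on $a$ reads $(1+a)(q-1)\ge m$, so $s_0<q-1$.

For $\max(s_0,0)<s<q-1$, take $h=(\nu+s)h_s+sh_{s+1}$. Then $h\ge(\nu+s)h_s$, and (3.6) gives $Th\ge sh_s$ and $Uh=mh_s$. Substituting in (3.5) and dividing by $I_s$, we get
$$\varepsilon\nu+(1+a)s\le m .$$
Letting $s\uparrow q-1$ gives $\varepsilon\nu\le0$, a contradiction. □

By Theorem 3.2 ii), this equivalence fails for every $a<(n+2)/(p-2)$. In that range we use three consecutive powers.

**Theorem 3.4.** *Let $N=p+n$, and let $d\in(4,p)$ be such that $D=aN-(1+a)d>0$. Put*
$$x_d=\frac1{N-d}\left(\sqrt{Nn}-\sqrt{\frac{d-4}{d-2}\,D\,(p-d+2)}\right).$$
*If $b<1+a-(x_d)_+^2$, then $\delta_{a,b}$ is not simultaneously admissible.*

*Proof.* Suppose the contrary, and note that $\varepsilon>0$. Let $s=(p-d)/2\in(0,q-2)$. The condition $D>0$ is equivalent to $s>s_0$, so (3.7) applies to $s$, $s+1$ and $s+2$. Take
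$$h=(\nu+s)h_s+(\nu+2s+1)h_{s+1}+(s+1)h_{s+2}.$$
Applying (3.6) at $s$ and at $s+1$, we find
$$Th=(\nu+s)h_s+(s+1)h_{s+1},\qquad Uh=m(h_s+h_{s+1}).$$
With $H=p-d+2$, twice the inequality (3.5) reads
$$D\,I_s+\big[\varepsilon(N-d)+(1+a)H-N\big]I_{s+1}+\varepsilon H\,I_{s+2}\le0 .$$
Now $h_sh_{s+2}=\vartheta h_{s+1}^2$, where $\vartheta=(d-4)/(d-2)$. Hence $Dh_s+\varepsilon Hh_{s+2}\ge2\sqrt{\vartheta\varepsilon DH}\,h_{s+1}$, and so
$$\varepsilon(N-d)+2\sqrt{\vartheta\varepsilon DH}+(1+a)H-N\le0 .$$
Multiply by $N-d$, and use $(1+a)(N-d)=D+N$ and $N-d-H=n-2$. This gives
$$\left((N-d)\sqrt\varepsilon+\sqrt{\vartheta DH}\right)^2+(1-\vartheta)DH\le N(n-2).$$
In particular $\sqrt\varepsilon<x_d$, which contradicts the assumption on $b$. □

### 3.4. Comparison with a fixed weight

**Proposition 3.4.** *If $b<1+a$, then $\delta_{a,b}$ is inadmissible under $L_\omega$ for every $\omega\in[0,1)$.*

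*Proof.* By (2.1), $\delta_{a,b}$ is admissible under $L_\omega$ if and only if $\delta_{a/(1-\omega),b}$ is admissible under $L_0$. It is thus enough to treat $\omega=0$. If $\delta_{a,b}$ is admissible, then (3.4) holds with $\pi_0=0$. By (2.2), the function $C=C[\pi]\not\equiv0$ satisfies
$$(b+\varepsilon r)\,C'(r)=m\left(\frac1{1-r}-\varepsilon\right)C(r).$$
By (2.2) again, $\int e^{-y\lambda}d\pi<\infty$ for every $y>0$. So (2.4) shows that $C$ is holomorphic on $\{\operatorname{Re}r<1\}$, and the equation extends to this half-plane. At $r=-b/\varepsilon$, the residue of $C'/C$ is then $-ma/(1+a)<0$. This is impossible for a holomorphic function. □

**Corollary 3.1.** *If $ap<n$ and $\beta(a)\le b<1+a$, then $\delta_{a,b}$ is inadmissible for each weight and is nevertheless simultaneously admissible. It is also minimax under $L_\omega/\sigma^2$ for each weight such that $a\le2(1-\omega)(p-2)/(n+2)$.*

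## 4. Sharpness of the Boundary and Limit of the Risk Ratio

### 4.1. Sharpness of the boundary

**Theorem 4.1.** *Fix $k>0$ and let $a=k(p-2)/(n+2)$. There is a constant $K_k$ such that, for all $p\ge3$ and all $n\ge1$,*

i) *$\delta_{a,b}$ is simultaneously admissible if $b\ge\beta(a)$;*

ii) *$\delta_{a,b}$ is not simultaneously admissible if $b<\left(1-K_k/\sqrt p\right)\beta(a)$.*

*Proof.* Part i) is Theorem 3.2 i). If $a\ge(n+2)/(p-2)$, part ii) follows from Theorem 3.3. By enlarging $K_k$, we may also assume that $p$ is large.

Suppose that $a<(n+2)/(p-2)$. Then $a<\sqrt k$ and $(p-2)/(n+2)<1/\sqrt k$. Consequently
$$k(p-2)\le aN\le(k+\sqrt k)(p-2).$$
We apply Theorem 3.4 with $d=\sqrt p$. The constants below depend only on $k$. Each of $\vartheta$, $D/(aN)$ and $H/p$ is $1+O(p^{-1/2})$, so
$$\sqrt{\vartheta DH}=\sqrt{aNp}+O(\sqrt p).$$
Let $x=(\sqrt n-\sqrt{ap})/\sqrt N$. This quantity is bounded, and $\beta(a)=1+a-x_+^2$. We obtain
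$$x_d=\frac{Nx+O(\sqrt p)}{N-\sqrt p}=x+O\left(\frac{\sqrt p}N\right),\qquad 1+a-(x_d)_+^2=\beta(a)+O\left(\frac{\sqrt p}N\right).$$
Since $\beta(a)\ge p/N$, the error is $O(\beta(a)/\sqrt p)$. □

For the usual constant $a=(p-2)/(n+2)$, the boundary is exactly $(p+n)/(n+2)$ when $p\ge n+4$. When $p\le n$ and $p\to\infty$, it is equivalent to $4p/(p+n)$.

### 4.2. Limit of the risk ratio

**Theorem 4.2.** *Fix $\omega\in[0,1)$. Let $p,n\to\infty$ with $p/n\to\gamma\in[0,\infty]$ and $\|\theta\|^2/(p\sigma^2)\to c\in[0,\infty)$. Put*
$$\kappa=\begin{cases}\dfrac{(1+\sqrt{1-\omega})^2}{1+\gamma},&\gamma\sqrt{1-\omega}\le1,\\[2mm] 1-\omega+\dfrac1\gamma,&\gamma\sqrt{1-\omega}>1.\end{cases}$$
*Then*
$$\lim\frac{R_\omega(\delta_{\alpha,\beta(\alpha)},\theta)}{R_\omega(X,\theta)}=\frac{\omega+c}{1+c}+\frac{1-\omega}{1+c}\left(\frac{\kappa}{1+c+\kappa}\right)^2.\tag{4.1}$$
*No sequence of simultaneously admissible estimators $\delta_{\alpha,b}$ has a risk ratio with a smaller lower limit.*

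*Proof.* From (1.2), $n\beta(\alpha)/p\to\kappa>0$. By Theorem 4.1, every simultaneously admissible sequence satisfies $\liminf nb/p\ge\kappa$. Consider a subsequence along which $nb/p\to\kappa'\in[\kappa,\infty]$.

The factor $\varphi=\alpha S^2/(\|X\|^2+bS^2)$ is bounded by $\alpha/b=O(1)$. It converges in probability to $\varphi_0=(1-\omega)/(1+c+\kappa')$. We have
$$L_\omega(\delta_{\alpha,b},\theta)=(1-\omega)\|X-\theta\|^2+\varphi^2\|X\|^2-2(1-\omega)\varphi\langle X,X-\theta\rangle .$$
Moreover, $\|X\|^2/(p\sigma^2)\to1+c$ and $\langle X,X-\theta\rangle/(p\sigma^2)\to1$ in $L^1$. The risk ratio thus tends to $1-2\varphi_0+\varphi_0^2(1+c)/(1-\omega)$. This is the right side of (4.1) with $\kappa'$ in place of $\kappa$, and it increases with $\kappa'$. □

*Remark 4.1.* The first term of (4.1) is the limit obtained for the James-Stein estimator in [8, Theorem 4.1]. The second is the cost of simultaneous admissibility within the family $\delta_{\alpha,b}$.

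## 5. Numerical Illustration

Table 1 evaluates the formulas of Theorems 3.2 and 3.4 for $a=(p-2)/(n+2)$ and $n=5p$. Both bounds are rounded so that the statements remain valid. They tend to $2/3$ as $p\to\infty$, with $d=\sqrt p$, while $1+a$ tends to $6/5$.

**Table 1.** Bounds on the boundary of simultaneous admissibility.

| $p$ | $n$ | $d$ | not simultaneously admissible for $b\le$ | simultaneously admissible for $b\ge$ | $1+a$ |
|---|---|---|---|---|---|
| 10 | 50 | 5 | 0.262 | 0.588 | 1.154 |
| 100 | 500 | 10 | 0.580 | 0.659 | 1.195 |
| 1000 | 5000 | 25 | 0.643 | 0.666 | 1.200 |

Between the last two columns, the estimator is simultaneously admissible but inadmissible for each weight.

## Conclusion

The improvement of the James-Stein estimator by its positive part can always be continued in fit and precision together. For Stein's estimators, such an improvement is impossible once $b\ge\beta(a)$. This boundary is exact for $a\ge(n+2)/(p-2)$, and asymptotically sharp for fixed multiples of the James-Stein constant. Two points remain open. We have not determined the exact finite-dimensional boundary for $a<(n+2)/(p-2)$. Also, our proofs establish the existence of simultaneous improvements without giving them in closed form.

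## 6. Appendix

**Lemma 6.1.**

i) *For $0<r<1$, with $T$ and $U$ acting on the variable $\lambda$, we have $TA_\lambda(r)=B_\lambda(r)$ and $UA_\lambda(r)=C_\lambda(r)/(1-r)$.*

ii) *The identities (3.6) hold. Moreover, $Uh_s$ is bounded for $0<s<1$.*

*Proof.* i) The first identity follows by termwise integration. For the second, let
$$g_z(\lambda)=e^{-\lambda-z}\sum_{k\ge0}\frac{(\lambda z)^k}{(q)_k\,k!},$$
which is the mean of $e^{-\|y-\mu\|^2/2}$ over the sphere $\|y\|^2=2z$. A Gaussian integration gives
$$E\exp\left(-\frac12\left\|y-\frac{\mu+\sqrt{1-v}\,Z}{\sqrt v}\right\|^2\right)=v^qe^{-\|\sqrt v\,y-\mu\|^2/2}.$$
Hence $Ug_z=Eg_{Vz}$, where $V\sim\mathrm{Beta}(m,1)$. If $\xi_j$ is a gamma variable with shape $j$ and $w=r/(1-r)$, then
$$Eg_{w\xi_j}(\lambda)=(1-r)^je^{-\lambda}{}_1F_1(j;q;\lambda r).$$
For $V$ independent of $\xi_{m+1}$, the product $V\xi_{m+1}$ has the law of $\xi_m$. Therefore $(1-r)^{m+1}UA_\lambda(r)=(1-r)^mC_\lambda(r)$.

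ii) For $\lambda>0$, we have $Th(\lambda)=\lambda^{1-q}e^{-\lambda}\int_0^\lambda y^{q-1}e^yh(y)\,dy$. The first identity follows because the derivative of $y^{q-1}e^yh_s(y)$ is $y^{q-1}e^y(h_s+h_{s+1})(y)$.

For $0<s<q$, let $\Phi_s(t)=Eh_s(\|\mu+\sqrt tZ\|^2/2)$. Use $x^{-s}=\Gamma(s)^{-1}\int_0^\infty z^{s-1}e^{-zx}dz$, take the expectation, and substitute $y=z/(1+tz)$. This gives
$$\Phi_s(t)=\frac1{\Gamma(s)\Gamma(q-s)}\int_0^{1/t}y^{s-1}(1-ty)^{q-s-1}e^{-\lambda y}dy .$$
It follows that $\Phi_s(t)\le Kt^{-s}$. For $s<q-1$, it also follows that $\Phi_s'=-s\Phi_{s+1}$ and $\Phi_s(0+)=h_s(\lambda)$. Now
$$Uh_s=m\int_0^1v^{\nu+s-1}\Phi_s(1-v)\,dv,$$
which is bounded in $\lambda$ if $s<1$. Finally, for $s<q-1$,
$$U\big((\nu+s)h_s+sh_{s+1}\big)=m\int_0^1\frac d{dv}\left[v^{\nu+s}\Phi_s(1-v)\right]dv=mh_s .\qquad\square$$

**Lemma 6.2.** *Under the assumptions of Proposition 3.3, $\pi(\{0\})=0$. If $s_0<q-1$, then (3.7) holds.*

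*Proof.* If $h$ is the indicator of $\{0\}$, then $Uh=0$, and (3.5) gives the first assertion. Since $\pi\ne0$, every $I_s$ is positive.

We first control $\pi$ at infinity. By (3.4) and (2.2), the function $C=C[\pi]$ satisfies
$$(b+\varepsilon r)\,C'(r)\le \frac{mC(r)}{1-r}.$$
As $b+\varepsilon=1+a$, we get $C(r)=O((1-r)^{-y})$ as $r\uparrow1$, for every $y>m/(1+a)$. By (2.3), $C_\lambda(1-1/\Lambda)\ge\Lambda^\nu/K$ for $\Lambda\le\lambda\le2\Lambda$ and large $\Lambda$. Thus $\pi([\Lambda,2\Lambda])=O(\Lambda^{y-\nu})$. Summing over dyadic intervals, we obtain
$$\int_1^\infty\lambda^{-s}\,d\pi<\infty\qquad\text{for }s>s_0.\tag{6.1}$$

We now control $\pi$ near zero. Fix $s^*$ with $\max(s_0,0)<s^*<q-1$, and let $f_s(\lambda)=\lambda^{-s}\mathbb I_{0<\lambda\le1}$. By (3.5),
$$\varepsilon\int f_s\,d\pi\le\int Uf_s\,d\pi .$$
For $0<s\le s^*+1$, we have $f_s\le Kh_{s^*+1}$, so (3.6) gives $Uf_s\le Kh_{s^*}$. By (6.1), $Uf_s$ is therefore integrable on $[1,\infty)$.

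On $(0,1]$, the function $Uf_s$ is bounded if $s<1$. Hence $\int f_s\,d\pi<\infty$ for $0<s<1$. Next, (3.6) gives $Uf_{s+1}\le Kh_s$ for $0<s\le s^*$. For such $s$, the integrability of $f_s$ thus implies that of $f_{s+1}$. After finitely many steps, $f_s$ is integrable for every $s\le s^*+1$. Letting $s^*\uparrow q-1$ and using (6.1), we obtain (3.7). □
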